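\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textit{proof of #1}}:}

\title{Positive Definiteness of Partial Correlation Estimates by Joint Sparse Regression for Independent Gaussian Variables}
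\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{space} method of Peng, Wang, Zhou and Zhu estimates partial correlations by a joint lasso regression. Nothing in its definition forces the estimate to be positive definite, and we ask whether false edges alone can make it indefinite. We consider $n$ observations of $p$ independent Gaussian variables with $p/n\to\gamma\in(0,\infty)$, and the \texttt{space} criterion for standardized data with all weights and diagonal parameters equal to one. Under a penalty of order $n^{-1/2}$ the method selects a positive fraction of all pairs, which can lie anywhere between $0$ and $1-(1-1/\gamma)_+^2$. We prove that, for every $\gamma$ and every such penalty, the smallest eigenvalue of the estimate nevertheless stays bounded away from zero with probability tending to one. The estimate solves a Lyapunov equation whose right side is proportional to the identity minus a noise matrix. We find the exact limit of the operator norm of this noise and show that it is always less than one.

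\medskip
{\bf key words:} concentration network, lasso, positive definiteness, extreme eigenvalues, Lyapunov equation, free probability
\end{abstract}

{\centering\section{INTRODUCTION}}

Regression has been a standard approach to covariance selection since the work of Meinshausen and B\"uhlmann (2006). The \texttt{space} method of Peng et al.\ (2009) fits all $p$ regressions together, with one partial correlation shared by each pair of variables. Related proposals include those of Rocha et al.\ (2008) and Khare et al.\ (2015). Unlike penalized likelihood (Yuan and Lin 2007), these methods may return a matrix that is not positive definite, and hence is not the concentration matrix of any distribution. In practice this seldom happens. Peng et al.\ checked more than $3000$ estimates from their main simulations and found no failure. Failures appeared only when the true concentration matrix was nearly singular and the fitted network, on $500$ nodes, had more than $45{,}000$ edges. They suggested the strong shrinkage in sparse fits as a partial explanation. Rocha et al.\ report similar experiments.

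In this paper we ask whether overfitting by itself can destroy positive definiteness. To isolate this effect we take the variables to be independent and Gaussian, so that every selected edge is false. We let $p/n\to\gamma\in(0,\infty)$ and study the convex program that \texttt{space} solves for standardized data with unit weights and unit diagonal parameters. The penalty is of order $n^{-1/2}$, so that the number of selected edges is of order $p^2$. One might expect the estimate to become indefinite beyond some critical number of edges, at least for large $\gamma$. We show that there is no such transition. For every $\gamma$ and every penalty on this scale, the estimate lies, with probability tending to one, between two positive multiples of a ridge inverse of the sample correlation matrix. We also obtain its limiting edge density and the limiting distributions of its entries and eigenvalues.

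A second contribution is a way to control the extreme eigenvalues of a matrix defined by a nonsmooth optimization problem. A limiting spectral distribution is not enough for our question, since one outlying eigenvalue would change the answer. Moreover, when $p>n$ the criterion is not strictly convex, and the average selected degree can exceed $n$. We prove a restricted eigenvalue inequality that remains valid in this range, and combine it with a Gaussian comparison argument to exclude outliers of the noise matrix.

As far as we know, positive definiteness of sparse regression-based estimates has so far been obtained in two ways. It can be imposed as a constraint, as in Zhang and Zou (2014). It can also be deduced from consistency, as in Peng et al.\ (2009). The second route uses a penalty of order at least $\sqrt{\log p/n}$, large enough that no edge is selected in our setting. For smaller penalties, Ali et al.\ (2017) bounded the number of nonzero entries by $np$. Exact asymptotics are known for the lasso with Gaussian designs (Bayati and Montanari 2012) and with rotationally invariant designs (Rangan et al.\ 2019; Gerbelot et al.\ 2020). Our scalar equations are modeled on the latter, and we follow Bayati and Montanari in constructing an approximate minimizer first. These results do not cover the design of \texttt{space}, which repeats one data matrix $p$ times, and they do not concern eigenvalues of the solution.

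Our tools also draw on random matrix theory. Applying a nonlinear function once to the entries of a Wishart or orthogonally invariant matrix adds a free semicircular component (Cheng and Singer 2013; Speicher and Wendel 2024). Fan and Montanari (2019) found the limiting norm in the Wishart case for odd functions. To iterate this principle we use graph matrices (Ahn et al.\ 2016). Their asymptotic freeness is central to de la Cerda et al.\ (2026) and Potechin and Xu (2026), and a Gaussian calculus of diagrams is developed in Gorini et al.\ (2026). Lemma \ref{l:prod} below combines these two ideas. Chen and El Alaoui (2026) obtain strong convergence for the iterates of a matrix message passing algorithm. The norm bounds in these papers concern matrices given by explicit formulas or recursions, whereas we need one for an exact minimizer.

Section 2 defines the estimator and the constants that describe its limit. Section 3 states the results, and Section 4 summarizes them. All proofs are in the Supplemental Material.

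{\centering\section{METHOD}}

\subsection{Model}

Let $X$ be the $n\times p$ data matrix. Let $\tX$ be obtained by scaling its columns to unit length, so that $S=\tX^T\tX$ is the sample correlation matrix. We take the means to be zero; centering the data would only replace $n$ by $n-1$. With weights $w_i=1$ and diagonal parameters $\sigma^{ii}=1$, the \texttt{space} estimate minimizes
\begin{equation}\label{e:space}
\frac12\sum_{i=1}^p\Bigl\|\tX_i-\sum_{j\ne i}\rho^{ij}\tX_j\Bigr\|_2^2+\frac{2\lambda}{\sqrt p}\sum_{i<j}|\rho^{ij}|,\qquad \rho^{ij}=\rho^{ji}.
\end{equation}
This is the first pass of each of the three weighting schemes in the simulations of Peng et al. Let $\hP=(\widehat\rho^{\,ij})$ be the minimizer of smallest Frobenius norm, written as a matrix with zero diagonal, and put $\hR=\hR_\lambda=I-\hP$. The estimated concentration matrix is a diagonal rescaling of $\hR$, so the question is whether $\hR\succ0$.

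\subsection{A Lyapunov Equation}

The gradient of the loss involves the operator $\cL A=(SA+AS)/2$. For $c>0$ let
\begin{equation}\label{e:J}
\cJ A=c(\cL+c)^{-1}A=c\int_0^\infty e^{-t(S+cI)/2}A\,e^{-t(S+cI)/2}\,dt .
\end{equation}
The map $\cJ$ preserves the semidefinite order, is a contraction in the Frobenius and operator norms, and sends $I$ to $c(S+cI)^{-1}$. It therefore suffices to find one $c$ for which $(\cL+c)\hR\succ0$. We now describe the right choice.

Let $s$ have the Marchenko--Pastur law with mean $1$, variance $\gamma$ and an atom of mass $(1-1/\gamma)_+$ at zero, and let $s'$ be an independent copy. Put
\[
U=\frac{c}{s+c},\qquad U'=\frac{c}{s'+c},\qquad H=\frac{2UU'}{U+U'}=\frac{c}{(s+s')/2+c},
\]
and let $m=\E U$ and $a=1-\E H$. Let $N$ be standard normal, define $\kappa$ by $\PP(|N|>\kappa)=a$, and write $\eta_\kappa(t)={\rm sign}(t)(|t|-\kappa)_+$. Set
\[
\chi=\frac{\Var H}{a(1-a)},\qquad \zeta=\frac{\E\,\eta_\kappa(N)^2-a^2}{a(1-a)} .
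\]
We have $\chi<1$, because $H\in[0,1]$ is not an indicator. The function $\eta_\kappa(N)-aN$ is odd and orthogonal to $N$, so its Hermite expansion starts in degree three. Its second moment is $\zeta a(1-a)$ and that of its derivative is $a(1-a)$. Hence $\zeta\le1/3$. Finally, define positive numbers $\nu$, $\lambda(c)$ and $b$ by
\begin{equation}\label{e:const}
\nu^2=\frac{\Var U}{m^2a^2(1-\chi\zeta)},\qquad
\lambda(c)=\frac{c\,a\,\kappa\,\nu}{1-a},\qquad
b^2=\frac{\zeta\,\Var U}{a(1-a)(1-\chi\zeta)} .
\end{equation}

{\centering\section{ASYMPTOTICS}}

We use the following conditions.
\begin{itemize}
\item[\bf C0:] The rows of $X$ are i.i.d.\ $N_p(0,\Sigma)$, where $\Sigma$ is diagonal and positive definite.
\item[\bf C1:] $n,p\to\infty$ with $p/n\to\gamma\in(0,\infty)$.
\end{itemize}
Theorem \ref{t:one} identifies the limit of the estimator, including the norm of its noise. Theorem \ref{t:two} bounds that norm, and Theorem \ref{t:three} answers the question.

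\begin{thm}[limit of the estimator]\label{t:one}
Suppose that C0--C1 hold. For each $\lambda>0$ there is a unique $c>0$ with $\lambda(c)=\lambda$. If (\ref{e:space}) is used with a deterministic penalty parameter $\lambda_p\to\lambda$, then its minimizer is unique with probability tending to one, and the following limits hold in probability.
\begin{itemize}
\item (entries) The fraction of pairs with $\widehat\rho^{\,ij}\ne0$ tends to $a$. The empirical law of $\{\sqrt p\,\widehat\rho^{\,ij}\}_{i<j}$ tends to the law of $\nu\,\eta_\kappa(N)$.
\item (noise) Define the symmetric matrix $\Xi$ by
\begin{equation}\label{e:lyap}
\tfrac12\bigl\{(S+cI)\hR+\hR(S+cI)\bigr\}=\frac cm\,(I-\Xi).
\end{equation}
The spectral distribution of $\Xi$ tends to the semicircle law on $[-2b,2b]$, and $\|\Xi\|_\op\to2b$.
\item (spectrum) The spectral distribution of $\hR$ tends to that of the solution of (\ref{e:lyap}) in which $S$ and $\Xi$ are replaced by freely independent operators with their limiting laws.
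\end{itemize}
\end{thm}

\begin{thm}\label{t:two}
For all $\gamma>0$ and $c>0$, we have $b<1/2$.
\end{thm}

\begin{thm}[positive definiteness]\label{t:three}
Suppose that C0--C1 hold. For fixed $\lambda>0$ and $\eps>0$, with probability tending to one,
\[
(1-2b-\eps)\,\frac cm(S+cI)^{-1}\ \preceq\ \hR_\lambda\ \preceq\ (1+2b+\eps)\,\frac cm(S+cI)^{-1}.
\]
Moreover, for every compact set $\mathcal I\subset(0,\infty)$ there is $\eps_0>0$ such that
\[
\PP\bigl(\hR_\lambda\succeq\eps_0I\ \text{ for all }\lambda\in\mathcal I\bigr)\to1 .
\]
\end{thm}

\begin{remark}\rm
As $\lambda$ decreases from $\infty$ to $0$, the density $a$ increases from $0$ to $1-(1-1/\gamma)_+^2$. When $p>n$, Theorem \ref{t:three} thus covers networks with up to almost $np-n^2/2$ edges. For $p=2n$ this is three quarters of all pairs. Under C0, positive definiteness therefore does not depend on the fit being sparse.
\end{remark}

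\begin{remark}\rm
Theorem \ref{t:two} holds with little room. For $\gamma>1$ and $c\to0$, the variable $U$ tends to an indicator with mean $y=1-1/\gamma$, and $b^2\to\zeta/\{(1-\zeta)y(1+y)\}$. At $a=0.4$, that is $\gamma\approx4.44$, this gives $2b\approx0.90$.
\end{remark}

{\centering\section{SUMMARY}}

For independent Gaussian variables and proportional $p$ and $n$, the minimizer of (\ref{e:space}) is positive definite with probability tending to one, simultaneously for all $\lambda$ in any compact subset of $(0,\infty)$. The symmetry built into \texttt{space} turns its optimality conditions into a Lyapunov equation, whose solution is positive definite whenever its right side is. Soft thresholding adds semicircular noise to that right side, but never enough to make it indefinite.

The theorems do not cover nonempty true networks, or the later passes in which $\sigma^{ii}$ and $w_i$ are updated. Our treatment of outliers uses invariance under permutations and sign changes of the variables. The experiments of Peng et al.\ with nearly singular matrices suggest that an extension to other $\Sigma$ will need a condition on $\Sigma$.

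{\centering\section*{REFERENCES}}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ahn, K., Medarametla, D. and Potechin, A. (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.
\item Ali, A., Khare, K., Oh, S.-Y. and Rajaratnam, B. (2017). Generalized pseudolikelihood methods for inverse covariance estimation. \emph{AISTATS}. arXiv:1606.00033.
\item Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory} 58.
\item Cand\`es, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\item Chen, A. Y. and El Alaoui, A. (2026). Free-probabilistic state evolution and random matrix discrepancy. arXiv:2609.11836.
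\item Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. \emph{Random Matrices Theory Appl.} 2.
\item de la Cerda, S., Potechin, A., Tulsiani, M. and Xu, J. (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
\item Fan, Z. and Montanari, A. (2019). The spectral norm of random inner-product kernel matrices. \emph{Probab. Theory Related Fields} 173.
\item Gerbelot, C., Abbara, A. and Krzakala, F. (2020). Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. \emph{COLT}.
\item Gorini, N., Jones, C., Kunisky, D. and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Khare, K., Oh, S.-Y. and Rajaratnam, B. (2015). A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. \emph{J. R. Stat. Soc. B} 77.
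\item Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Ann. Statist.} 34.
\item Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124.
\item Peng, J., Wang, P., Zhou, N. and Zhu, J. (2009). Partial correlation estimation by joint sparse regression models. \emph{J. Amer. Statist. Assoc.} 104. arXiv:0811.4463.
\item Potechin, A. and Xu, J. (2026). Sharp Lov\'asz-theta bounds on random graphs. arXiv:2609.30064.
\item Rangan, S., Schniter, P. and Fletcher, A. (2019). Vector approximate message passing. \emph{IEEE Trans. Inform. Theory} 65.
\item Rocha, G., Zhao, P. and Yu, B. (2008). A path following algorithm for sparse pseudo-likelihood inverse covariance estimation (SPLICE). arXiv:0807.3734.
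\item Speicher, R. and Wendel, A. (2024). Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943.
\item Voiculescu, D., Dykema, K. and Nica, A. (1992). \emph{Free Random Variables}. American Mathematical Society.
\item Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94.
\item Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. \emph{Biometrika} 101.
\end{list}}

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S-\arabic{equation}}
\renewcommand{\thelemma}{S-\arabic{lemma}}
\begin{center}{\Large Supplemental Material}\end{center}

Since $\tX$ does not depend on the variances, we take $\Sigma=I$. For matrices with $p$ columns we write
\[
\langle A,B\rangle=p^{-1}{\rm tr}(A^TB),\qquad \|A\|=p^{-1/2}\|A\|_F,\qquad |A|_1=p^{-3/2}\sum_{i,j}|A_{ij}| .
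\]
The entrywise product is $A\circ B$. The space of symmetric $p\times p$ matrices with zero diagonal is $\Sy$. We write $A_\off$ for the off-diagonal part of $A$, and $A_\cA$ for its part in a set $\cA$ of positions. The criterion (\ref{e:space}), divided by $p$, is $\frac12\|\tX(I-P)\|^2+\lambda|P|_1$ for $P\in\Sy$. ``With high probability'' (w.h.p.) means with probability tending to one, and $C$ denotes constants that do not depend on $p$. We often use the following inequality for a standard Gaussian vector $g$ (Maurey 1991):
\begin{equation}\label{e:iso}
\PP(g\in\Omega)\,\PP\bigl({\rm dist}(g,\Omega)>t\bigr)\le e^{-t^2/4}.
\end{equation}

\section*{Part I}

This part sets up a limit space in which both matrix products and entrywise functions can be computed.

A \emph{network} is a multigraph with an ordered pair of terminals, built by series and parallel composition from single edges $e_1,e_2,e_3$ of three colors. Every vertex lies on a simple path between the terminals. A \emph{strand} is an edge or a series composition; its non-terminal vertices induce a connected graph. A \emph{block} is an edge or a parallel composition; no vertex separates its terminals. Each network is uniquely a parallel composition of strands, and uniquely a series composition of blocks. Exchanging the terminals of $\alpha$ gives $\alpha^T$.

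Let $\cH$ be the real Hilbert space spanned by the networks, where $\langle\alpha,\beta\rangle$ is the number of isomorphisms. An isomorphism consists of bijections of vertices and edges that preserve incidence, colors and each terminal. Let $\cG$, $\cB$ and $\cP$ be the closed spans of the strands, the blocks and the parallel compositions. Thus $\cH=\cG\oplus\cP$ and $\cP\subset\cB$. Put $\cF=\mathbb R1\oplus\cH$ and $\tau(x)=\langle x,1\rangle$. Finite linear combinations are called \emph{finite} elements. The two decompositions give two interpretations of these spaces.

\begin{itemize}
\item \emph{Random variables.} Inner products of parallel compositions are permanents of inner products of strands. So $\cH$ is the space of centered square integrable functions of the Gaussian Hilbert space $\cG$, with parallel composition as Wick product (Janson 1997). The space $\cP$ is the sum of the chaoses of order at least two. We write $x\circ y$ and $f[x]$ for pointwise products and functions.

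\item \emph{Operators.} The space $\cF$ is the full Fock space over $\cB$. For words in blocks define
\begin{equation}\label{e:free}
(\alpha_k\cdots\alpha_1)(\beta_1\cdots\beta_l)=\sum_{r=0}^{\min(k,l)}\Bigl(\prod_{t\le r}\langle\alpha_t^T,\beta_t\rangle\Bigr)\alpha_k\cdots\alpha_{r+1}\beta_{r+1}\cdots\beta_l ,
\end{equation}
where the empty word is $1$. This is the multiplication of Wick words in the free Gaussian algebra, with trace $\tau$ (Voiculescu et al.\ 1992). Finite elements and elements of $\cB$ are bounded operators. A symmetric $x\in\cB$ is semicircular with variance $\|x\|^2$, and orthogonal such elements are free. We write $xy$ and $f(x)$ for operator products and functions.
\end{itemize}

Let $f,g,f',g'$ be bounded operators generated by $e_1,e_2$. They lie in the closed span of $1$ and the paths. Any $u,u'\in\cP$ are orthogonal to the edges, so only $r=0$ contributes to $fug$ in (\ref{e:free}). Hence
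\begin{equation}\label{e:key}
fug-\tau(f)\tau(g)u\in\cG,\qquad fug\perp f',\qquad
\langle fug,f'u'g'\rangle=\langle f,f'\rangle\langle u,u'\rangle\langle g,g'\rangle .
\end{equation}

Let $g^k_{ij}=g^k_{ji}$, for $i<j$ and $k=1,2,3$, be independent standard normal variables. For a network $\alpha$ with vertex set $V_\alpha$, define a matrix with zero diagonal by
\[
M_\alpha(i,j)=p^{-(|V_\alpha|-1)/2}\sum_\varphi :\!\prod_{e\in\alpha}g^{{\rm color}(e)}_{\varphi(e)}\!:\ .
\]
The sum is over injective labelings $\varphi:V_\alpha\to\{1,\dots,p\}$ that send the terminals to $i$ and $j$, and the colons denote the Wick product. Put $M_1=I$ and extend linearly.

\begin{lemma}\label{l:prod}
(a) For finite $x,y\in\cF$, we have $\E\|M_xM_y-M_{xy}\|_F^2=O(1)$.

(b) Let $x=(x_1,\dots,x_k)$ be finite elements of $\cH$, let $\pi$ be a polynomial, and let $y=\pi[x]-\E\pi[x]$. For $i\ne j$, we have $\pi(\sqrt pM_x(i,j))-\E\pi[x]-\sqrt pM_y(i,j)\to0$ in every $L^q$, $q<\infty$.
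\end{lemma}

\pf{Lemma \ref{l:prod}} Expand a product of entries of $M_\alpha$ and $M_\beta$ by Wick's theorem. We get a finite sum over patterns. A pattern specifies which vertices of $\alpha$ and $\beta$ share a label, and which edges of $\alpha$ are contracted with edges of $\beta$; contracted edges are deleted. Among the vertices that are summed over, suppose that $f$ still meet an edge and that a set $J$ of $h$ vertices do not. Wick products on different sets of labels are orthogonal, so the sum over labels has $L^2$ norm $O(p^{f/2+h})$. Every vertex of $J$ is shared, and so is each of its neighbors in $\alpha$ or $\beta$.

(a) Suppose that $k+1$ vertices are shared, including the middle index $o$ of the matrix product. Let $d=2$ for off-diagonal entries and $d=1$ for diagonal ones. Then $f+h=|V_\alpha|+|V_\beta|-k-1-d$. There are $O(p^d)$ such entries, so the pattern has expected squared Frobenius norm $O(p^{1+h-k})$. We may discard the patterns with $h<k$.

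If $J$ is empty, this leaves $k=0$, which is the term $r=0$ of (\ref{e:free}). If $J$ is nonempty, it has a neighbor outside $J$, so $h\le k$. Equality means that there is exactly one shared vertex $o'\notin J$, and it separates $J$ from the remaining vertices in both networks. Every vertex lies on a simple path between the terminals, so $o\in J$. Consequently $J\cup\{o'\}$ spans the last $r$ blocks of $\alpha$ and the first $r$ blocks of $\beta$, for some $r\ge1$, and the pattern is an isomorphism between these two pieces. No other edge can be contracted. Summing over $J$ gives a factor $p^h(1+O(1/p))$ and produces the $r$th term of (\ref{e:free}).

(b) Let $\beta$ be a strand and consider $pM_\alpha(i,j)M_\beta(i,j)$. A pattern with $k$ shared non-terminal vertices has $L^2$ norm $O(p^{(h-k)/2})$, and $h\le k$. Suppose that $h=k$. By connectedness of the interior of a strand, either nothing is contracted and $k=0$, or $\beta$ is matched isomorphically with one strand of $\alpha$. This is the rule for multiplying a Wick product by a Gaussian variable. All terms are polynomials of bounded degree, so by hypercontractivity the errors vanish in every $L^q$. Induction on the degree finishes the proof. \hfill$\square$

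\medskip
For a sequence of random matrices, write $A\lto x$ if for every $\eps>0$ there is a finite $y$ with $\|x-y\|\le\eps$ and $\|A-M_y\|\le\eps$ w.h.p. Every $x\in\cF$ is such a limit, by a diagonal choice of $M_y$. Let $f[A]$ be the matrix with zero diagonal and off-diagonal entries $p^{-1/2}f(\sqrt pA_{ij})$, and similarly for several arguments.

\begin{lemma}\label{l:rules}
Let $A\lto x$ and $B\lto y$. The following hold, with limits in probability.
\begin{itemize}
\item[\bf A1:] Limits are linear, $\langle A,B\rangle\to\langle x,y\rangle$, and $\diag A\lto\tau(x)1$.
\item[\bf A2:] If $x$ is bounded and $\|A\|_\op\le C$ w.h.p., then $AB\lto xy$ and $BA\lto yx$.
\item[\bf A3:] If $A$ is symmetric and $x$ is bounded, the spectral distribution of $A$ tends to that of $x$.
\item[\bf A4:] If $x,y\in\cH$, the empirical law of $\{\sqrt p(A_{ij},B_{ij})\}_{i\ne j}$ tends to the law of $(x,y)$ in the quadratic Wasserstein distance. If also $f$ has at most linear growth, is almost surely continuous at $(x,y)$, and $\E f[x,y]=0$, then $f[A,B]\lto f[x,y]$.
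\end{itemize}
\end{lemma}

\pf{Lemma \ref{l:rules}} Let $\|A\|_{(q)}=(p^{-1}{\rm tr}|A|^q)^{1/q}$. For finite $y$, Lemma \ref{l:prod}(a) gives $\|M_y\|\to\|y\|$ and $\|M_y\|_{(2q)}^2\le\|M_{y^Ty}\|_{(q)}+O_P(1)$. By induction all these norms are $O_P(1)$. H\"older's inequality then gives $\|M_{y_1}\cdots M_{y_k}-M_{y_1\cdots y_k}\|\to0$. Since $p^{-1}{\rm tr}M_y=\tau(y)$, all joint moments converge. This proves A1 and A3 for finite elements. The general case follows by approximation, using the resolvent identity for A3.

Convergence of moments also shows the following. If $K$ exceeds the operator norm of a finite $y$, then truncating the singular values of $M_y$ at $K$ changes it by $o_P(1)$ in $\|\cdot\|_{(4)}$. In A2 we may assume that $B=M_y$ with $y$ finite. Then $\|(A-M_{x'})M_y\|\le K\|A-M_{x'}\|+o_P(1)$ for finite $x'$, and we let $x'\to x$.

For finite $y\in\cH$, the average entry of $\sqrt pM_y$ is $O(p^{-1/2}\|M_y\|_\op)=O_P(p^{-1/4})$. So by Lemma \ref{l:prod}(b) all empirical moments of the entries converge. For strands the limit is Gaussian, hence the joint empirical laws converge, together with all moments. The same follows for finite elements, which are polynomials in strands. If $x,y$ are finite and $f$ is Lipschitz, this gives $\|f[M_x,M_y]-M_u\|\to\|f[x,y]-u\|$ for finite $u\in\cH$, which proves A4 in that case. General $x,y$ follow by approximation. A general $f$ is approximated in $L^2$ by Lipschitz functions, and the Wasserstein convergence controls the error. \hfill$\square$

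\medskip
We also need statements that are uniform over large families. Let $\{A_k\}$ be a family of matrices or numbers that are functions of a standard Gaussian vector $g$. Call it \emph{stable} if for every $\eps>0$ there are $t>0$ and sets $\Omega_p$, of probability tending to one, such that
\[
\sup_k\|A_k(g)-A_k(g')\|\le\eps\quad\text{whenever } g,g'\in\Omega_p\text{ and }\|g-g'\|_2\le tp .
\]
Call it \emph{spectrally tight} if for every $\eps>0$ there is $K$ such that w.h.p.\ every $A_k$ is within $\eps$ of the ball $\{\|A\|_\op\le K\}$. Define \emph{entrywise tight} in the same way with the ball $\{\max\sqrt p|A_{ij}|\le K\}$. By the preceding proof, a sequence $A\lto x$ is spectrally tight, and it is entrywise tight if $x\in\cH$.

\begin{lemma}\label{l:stable}
\mbox{}
\begin{itemize}
\item[\bf B1:] Let $\{Q_k\}$ be a stable real family and let $\eps>0$. There is $\eps'>0$ such that, for any deterministic subfamily with at most $e^{\eps'p^2}$ members, $\max_k|Q_k-{\rm median}(Q_k)|\le\eps$ w.h.p.
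\item[\bf B2:] Lipschitz images of stable families are stable. A family is stable if, for each $\eps>0$, it is w.h.p.\ uniformly within $\eps$ of a stable family.
\item[\bf B3:] Let $\{A_k\}$ and $B$ be stable. If $\{A_k\}$ is spectrally tight and $\|B\|_\op\le C$ w.h.p., then $\{A_kB\}$, $\{BA_k\}$ and $\{\diag A_k\}$ are stable and spectrally tight. If $\{A_k\}$ is entrywise tight and $\max\sqrt p|B_{ij}|\le C$, then $\{\sqrt pB\circ A_k\}$ is stable.
\item[\bf B4:] For finite $y$, the matrix $M_y$ is a stable function of $(g^k_{ij})$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{l:stable}} The parts of $\Omega_p$ on which $Q_k$ is at most, or at least, its median have probability at least $1/4$. Take $\eps'=t^2/8$. By (\ref{e:iso}), w.h.p.\ $g$ is within $tp$ of all these sets, which proves B1. B2 is immediate. For B3, project $A_k$ onto the relevant ball. The projection is $1$-Lipschitz, and products are Lipschitz on such balls.

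For B4 use induction on the number of edges. By Lemma \ref{l:prod}, the matrix of a composite network is a matrix product or a scaled entrywise product of two smaller ones, up to smaller networks and an error $o_P(1)$. The empirical moments of singular values and entries converge. So truncating both factors at a high level changes the product by at most $\eps$ w.h.p., and B2 and B3 apply. \hfill$\square$

\section*{Part II}

This part proves Theorems \ref{t:one} and \ref{t:three}. In the lemmas we fix any $c>0$ with $\lambda(c)=\lambda$, and we put $\theta=\kappa\nu$ and $\sigma=b/m$.

Split the rows of $X$ into $X_1$ and $X_2$, where $X_2$ has $\lceil\eps_1n\rceil$ rows. Since $1-a=\E H>(1-1/\gamma)_+^2$, we can fix $\eps_1>0$ so that
\begin{equation}\label{e:q}
a+q_0^2<1,\qquad q_0=\bigl(1-(1-\eps_1)/\gamma\bigr)_+ .
\end{equation}
The matrices $S_k=X_k^TX_k/n$, $k=1,2$, are independent and orthogonally invariant. We may therefore couple them with independent GOE matrices that have the same ordered eigenvectors, and whose off-diagonal parts are $M_{e_1}$ and $M_{e_2}$. The third color is independent of all of these. Let $f_k$ be the monotone map from the semicircle law to the limiting spectral law of $S_k$. For a polynomial $\pi$ we have $\|S_k-\pi(M_{e_k})\|\to\|f_k(e_k)-\pi(e_k)\|$. Hence $S_k\lto s_k:=f_k(e_k)$. Because $\|\tX-X/\sqrt n\|_\op\to0$, we get $S\lto s:=s_1+s_2$, which has the Marchenko--Pastur law.

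Define $\cL$ and $\cJ$ on $\cF$ with $s$ in place of $S$. In both settings put $\cJ_0=\cJ-(1-a)$. The operator $\cJ$ is a uniform limit of polynomials in $\cL$. So $A\lto x$ implies $\cJ A\lto\cJ x$. For the same reason, (\ref{e:key}) shows that for $u,u'\in\cP$,
\begin{equation}\label{e:J0}
\cJ_0u\in\cG,\qquad \cJ_0u\perp f(s)\ \text{ for bounded }f,\qquad \langle\cJ_0u,\cJ_0u'\rangle=\chi a(1-a)\langle u,u'\rangle .
\end{equation}

\begin{lemma}\label{l:limit}
There are symmetric $z\in\cG$ and $w\in\cP$, involving only colors 1 and 2, with $\|z\|=\nu$ and $\|w\|=\sigma$, such that $x=\eta_\theta[z]$ satisfies
\begin{equation}\label{e:kktlim}
1-x=\cJ(m^{-1}-w),\qquad \cL(1-x)=c(m^{-1}-1)+\frac\lambda\theta(z-x),\qquad w=x-\frac{\lambda}{c\theta}(z-x).
\end{equation}
\end{lemma}

\pf{Lemma \ref{l:limit}} For symmetric $w\in\cP$ of norm $\sigma$ in colors 1 and 2, define
\begin{equation}\label{e:map}
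z=a^{-1}\bigl(1-m^{-1}\cJ1+\cJ_0w\bigr),\qquad w^+=\frac{\eta_\theta[z]-az}{1-a}.
\end{equation}
By (\ref{e:J0}), $z\in\cG$ and $a^2\|z\|^2=\Var U/m^2+\chi a(1-a)\sigma^2$. This equals $a^2\nu^2$, because $\sigma^2=\zeta a\nu^2/(1-a)$. Thus $z$ is $N(0,\nu^2)$, so $w^+\in\cP$ and $\|w^+\|=\sigma$.

For centered jointly Gaussian $z,z'$ of equal variance, $\|f[z]-f[z']\|^2\le\E f'[z]^2\,\|z-z'\|^2$. This follows from the Hermite expansion and the inequality $1-t^k\le k(1-t)$ on $[-1,1]$. Hence $w\mapsto w^+$ multiplies squared distances by at most $\frac a{1-a}\cdot\frac{\chi(1-a)}a=\chi<1$, and it has a fixed point. At the fixed point, $x=az+(1-a)w=1-m^{-1}\cJ1+\cJ w$ and $x-w=a(z-x)/(1-a)$. Since $\lambda/\theta=ca/(1-a)$, this gives (\ref{e:kktlim}). \hfill$\square$

\medskip
Choose $Z\in\Sy$, built from colors 1 and 2, with $Z\lto z$. Put $P_0=\eta_\theta[Z]$ and $\Gamma_0=(Z-P_0)/\theta$. For $\Gamma\in\Sy$ with $\max\sqrt p|\Gamma_{ij}|\le1$, let $\Psi(\Gamma)_{ij}=1-\sqrt p|\Gamma_{ij}|$. We say that $\mathbf R(\Gamma,C)$ holds if
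\[
\|\Delta\|\le C\bigl(\|\tX\Delta\|+|\Psi(\Gamma)\circ\Delta|_1\bigr)\qquad\text{for all }\Delta\in\Sy .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:open}
\mathbf R(\Gamma,C)\ \text{ and }\ \|\Gamma'-\Gamma\|\le1/(2C)\quad\text{imply}\quad\mathbf R(\Gamma',2C).
\end{equation}

\begin{lemma}\label{l:rsc}
There is $C$ such that $\mathbf R(\Gamma_0,C)$ holds w.h.p.
\end{lemma}

\pf{Lemma \ref{l:rsc}} The matrix $\Psi=\Psi(\Gamma_0)$ has entries $\psi(\sqrt pZ_{ij})$, where $\psi(t)=(1-|t|/\theta)_+$. Call $\Delta\in\Sy$ \emph{bad} if $\|\Delta\|=1$ and $\|\tX\Delta\|+|\Psi\circ\Delta|_1\le\vartheta$. We show that for a small constant $\vartheta$ there is w.h.p.\ no bad matrix.

\medskip\noindent\emph{Step 1: w.h.p., $\|\Delta\|\le C_0(\|\tX\Delta\|+|\Delta|_1)$ on $\Sy$.}
By the restricted isometry property of Gaussian matrices, there is $\eps_2>0$ such that w.h.p.\ $\|\tX v\|_2\ge\|v\|_2/2$ for all $v$ with at most $\eps_2p$ nonzero entries. Also $\|\tX\|_\op\le C$. Let $A\in\Sy$ have at most $\eps_2^2p^2$ nonzero entries, and let $J$ index its columns with more than $\eps_2p$ of them. Then $|J|\le\eps_2p$. The columns outside $J$ have total norm at most $2\|\tX A\|$. By symmetry, so does the block $A_{J^cJ}$. Finally $\|A_{JJ}\|\le2(\|\tX A\|+C\|A_{J^cJ}\|)$. Thus $\|A\|\le C\|\tX A\|$. Apply this to the entries of $\Delta$ with $\sqrt p|\Delta_{ij}|>|\Delta|_1/\eps_2^2$. The remaining entries form a matrix of norm at most $|\Delta|_1/\eps_2^2$.

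\medskip\noindent\emph{Step 2: there is $\rho>0$ such that, for all small $\vartheta$, w.h.p.\ no bad matrix is within $\rho$ of a matrix of rank at most $\rho p$.}
Let $\bar\psi=\E\psi[z]>0$, $\Psi_0=(\psi-\bar\psi)[Z]$ and $5\eps=\bar\psi/(4C_0)$. Write ${\rm abs}$ for the entrywise absolute value. By Step 1, a bad $\Delta$ has $|\Delta|_1\ge1/(2C_0)$ when $\vartheta$ is small, and so
\[
|\langle{\rm abs}\,\Delta,\Psi_0\rangle|\ge\bar\psi|\Delta|_1-|\Psi\circ\Delta|_1\ge5\eps .
\]
By A4 there is a finite $y\in\cH$ with $\|\Psi_0-M_y\|\le\eps$ w.h.p. The family $\{\langle{\rm abs}\,A,M_y\rangle:\|A\|\le1\}$ is stable by B4. Its members have mean zero and bounded variance, so by B1 their medians tend to zero uniformly. The matrices of rank at most $\rho p$ in the unit ball have a $\rho$-net of size at most $(C/\rho)^{3\rho p^2}$ (Cand\`es and Plan 2011, Lemma 3.1). For small $\rho<\eps$, B1 gives $|\langle{\rm abs}\,A,\Psi_0\rangle|\le3\eps$ on this net w.h.p. As $\|\Psi_0\|\le1$, no bad matrix is within $2\rho$ of the net. This proves the claim, since a best low rank approximation of $\Delta$ lies in the unit ball.

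\medskip
For $\delta>0$ and a symmetric set $\cA$ of off-diagonal positions, consider the map $A\mapsto X_1A/\sqrt n$ on the matrices in $\Sy$ supported on $\cA$. Let $\mathcal K_\cA$ be the span of its right singular vectors with singular value at most $\delta$.

\medskip\noindent\emph{Step 3: for every $\eps>0$ there is $\delta>0$ such that, w.h.p., $\dim\mathcal K_\cA\le\eps p^2$ for all $\cA$ with $\sum_\cA\Psi_{ij}\le\delta^2p^2$.}
Let $\mathcal O\subset\cH$ be the space of symmetric elements spanned by networks with an odd number of edges of color 3. It is preserved by $y\mapsto s_1y+ys_1$ and by $y\mapsto\psi[z]\circ y$. We claim that the two ranges span a dense subspace of $\mathcal O$.

Suppose that $y\in\mathcal O$ is orthogonal to both. Then $y$ vanishes on $\{|z|<\theta\}$. Also $y=qyq$, where $q$ is the kernel projection of $s_1$, with $\tau(q)=q_0$. Write $y=y_\cG+y_\cP$. The Gaussian variable $y_\cG$ is orthogonal to $z$ by parity, and hence independent of $z$. Using this and (\ref{e:key}),
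\[
\|y_\cG\|^2=\E\bigl[y\,y_\cG1_{|z|\ge\theta}\bigr]\le\sqrt a\,\|y\|\,\|y_\cG\|,\qquad
\|y_\cP\|^2=\langle y,qy_\cP q\rangle\le q_0\|y\|\,\|y_\cP\| .
\]
So $\|y\|^2\le(a+q_0^2)\|y\|^2$, and $y=0$ by (\ref{e:q}). This proves the claim.

Apply the claim to $e_3\in\mathcal O$, noting that bounded random variables are dense in $\mathcal O$. By A2 and A4, there is $L$ such that w.h.p.
\[
M_{e_3}=S_1Y+YS_1+\Psi\circ Y'+E,\qquad\|Y\|\le L,\quad\max\sqrt p|Y'_{ij}|\le L,\quad\|E\|\le\sqrt\eps/2 .
\]
For $\cA$ as in the statement and a unit $A\in\mathcal K_\cA$, this gives $|\langle M_{e_3},A\rangle|\le CL\delta+\sqrt\eps/2\le\sqrt\eps$ when $\delta$ is small. Now condition on everything except color 3. With high probability the last display has conditional probability above $1/2$. On the other hand, the projection of $M_{e_3}$ on a fixed subspace of $\Sy$ of dimension $d$ has squared norm $2\chi^2_d/p^2$. If $d>\eps p^2$, this exceeds $\eps$ with probability above $1/2$. Step 3 follows.

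\medskip\noindent\emph{Step 4: conclusion.}
Fix $C_1$ with $3\|X\|_\op\le C_1\sqrt n$ w.h.p. Let $A$ be a fixed matrix at distance more than $\rho/2$ from all matrices of rank at most $\rho p$. It has more than $\rho p$ singular values above $\rho/2$. So $\|X_2A\|_F^2$ dominates $(\rho^2/4)\chi^2_d$ for some $d\ge c_0p^2$, with $c_0>0$ constant. The bound $\PP(\chi^2_d\le ud)\le(eu)^{d/2}$ gives, for small $t$,
\[
\PP\bigl(\|X_2A\|\le C_1t\sqrt n\bigr)\le(C_2t)^{c_0p^2}.
\]
Use Step 3 with $\eps=c_0/2$. For each $\cA$ with $\dim\mathcal K_\cA\le c_0p^2/2$, take a $t$-net of the unit ball of $\mathcal K_\cA$. These nets depend only on $X_1$ and have at most $2^{p^2}(3/t)^{c_0p^2/2}$ points in total. Fix $t\le\rho/4$ small enough for the union bound. Then w.h.p.\ every net point with $\|X_2A\|\le C_1t\sqrt n$ is within $\rho/2$ of a matrix of rank at most $\rho p$.

Let $\Delta$ be bad and put $\cA=\{(i,j):\sqrt p|\Delta_{ij}|>\sqrt\vartheta\}$. Then $\|\Delta-\Delta_\cA\|\le\sqrt\vartheta$, $\sum_\cA\Psi_{ij}\le\sqrt\vartheta p^2$, and $\|X_1\Delta_\cA\|/\sqrt n\le C\sqrt\vartheta+o_P(1)$. If $\vartheta$ is small in terms of $\delta$ and $t$, then Step 3 applies to $\cA$, and $\Delta$ is within $2t$ of a net point $A$ with $\|X_2A\|\le C_1t\sqrt n$. This contradicts Step 2. \hfill$\square$

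\medskip
Call $(P,\Gamma)\in\Sy^2$ a \emph{pair} if $\sqrt p\,\Gamma_{ij}$ is a subgradient of $|\cdot|$ at $P_{ij}$ for all $i\ne j$. Its \emph{residual} is $E=\lambda_p\Gamma-(\cL(I-P))_\off$. The minimizers correspond to the pairs with zero residual. In particular $(\hP,\hG)$ is a pair, where $\hG=(\cL\hR)_\off/\lambda_p$. Define
\[
\widehat Z=\hP+\theta\hG,\qquad W=\hP-c^{-1}(\cL\hR)_\off,\qquad\Lambda=\diag(\cL\hR).
\]
Then $\hP=\eta_\theta[\widehat Z]$, and
\begin{equation}\label{e:exact}
(\cL+c)\hR=\Lambda+cI-cW .
\end{equation}

\begin{lemma}\label{l:conv}
(a) Let $(P,\Gamma)$ and $(P',\Gamma')$ be pairs with residuals $E$ and $E'$. If $\mathbf R(\Gamma,C)$ holds and $e=\|E-E'\|\le\lambda_p/(2C)$, then $\|P-P'\|\le4C^2e$.

(b) We have $\hP\lto x$, $\widehat Z\lto z$, $W\lto w$ and $\Lambda\lto c(m^{-1}-1)$. For some $C$, w.h.p.\ $\mathbf R(\hG,C)$ holds and the minimizer is unique.
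\end{lemma}

\pf{Lemma \ref{l:conv}} Let $\Delta=P'-P$. Entrywise, $\sqrt p(\Gamma'_{ij}-\Gamma_{ij})\Delta_{ij}\ge\Psi(\Gamma)_{ij}|\Delta_{ij}|$. Hence
\[
e\|\Delta\|\ge\langle E'-E,\Delta\rangle\ge\|\tX\Delta\|^2+\lambda_p|\Psi(\Gamma)\circ\Delta|_1 .
\]
Thus $\|\Delta\|\le C(\sqrt{e\|\Delta\|}+e\|\Delta\|/\lambda_p)$, which gives (a). By (\ref{e:kktlim}) and Lemma \ref{l:rules}, the residual of the pair $(P_0,\Gamma_0)$ tends to zero. Part (a) and Lemma \ref{l:rsc} give $\|\hP-P_0\|\to0$, and therefore $\|\hG-\Gamma_0\|\to0$. The limits now follow from (\ref{e:kktlim}), the property $\mathbf R(\hG,C)$ from (\ref{e:open}), and uniqueness from (a) with $e=0$. \hfill$\square$

\medskip
We turn to operator norms. From now on, stability refers to the Gaussian matrix $X$. Let $\Omega^0_p$ be the set of $X$ for which $\|X\|_\op\le C\sqrt n$, all columns have length at least $\sqrt n/2$, $\|\hR\|\le C$, and $\mathbf R(\hG,C)$ holds. Its probability tends to one. For $X,X'\in\Omega^0_p$, the optimal pair for $X'$ has residual $((\cL'-\cL)\hR')_\off$ in the problem for $X$. Therefore
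\begin{equation}\label{e:lip}
\|\hR-\hR'\|\le C\|(S-S')\hR'\|,\qquad\|S-S'\|\le C\|X-X'\|_F/p .
\end{equation}
The first bound follows from Lemma \ref{l:conv}(a) when its right side is small, and from $\|\hR\|,\|\hR'\|\le C$ otherwise. Since $\hR$ is spectrally tight, (\ref{e:lip}) shows that $\hR$ is stable. By B3, so is $\widehat Z$.

Let $K_p\ge2$ be twice a median of $\|\hR\|_\op$. We do not yet know that $K_p$ is bounded. By (\ref{e:iso}), w.h.p.\ $X$ is within Frobenius distance $p^{1/4}$ of some $X'\in\Omega_p^0$ with $\|\hR'\|_\op\le K_p/2$. So by (\ref{e:lip}), the set $\Omega_p^1=\Omega^0_p\cap\{\|\hR\|_\op\le K_p\}$ has probability tending to one. On $\Omega^1_p$, the matrices $\hR$, $W$ and $\Lambda$ are Lipschitz functions of $X$ in the Frobenius norms, with constant
\[
L_p=CK_p/\sqrt p .
\]

The set $\Omega_p^1$ is invariant under $X\mapsto XO$ for every signed permutation matrix $O$, and $W(XO)=O^TW(X)O$. We redefine $W$ outside $\Omega^1_p$ so that it is globally $L_p$-Lipschitz, takes values in $\{A\in\Sy:\|A\|\le C\}$, and keeps this equivariance. To do so, extend it by Kirszbraun's theorem, project on that ball, and average over $O$. By equivariance, the entries $W_{ij}$, $i<j$, are centered and uncorrelated with a common variance $\sigma_p^2/p$. By bounded convergence, $\sigma_p\to\sigma$. For $v\in\mathbb R^p$ put $F_v(X)=v^TWv$.

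\begin{lemma}\label{l:grad}
The family $\{\sqrt{np}\,K_p^{-1}\nabla F_v:\ v\in\{\pm p^{-1/2}\}^p\}$ is bounded in $\|\cdot\|$ and stable.
\end{lemma}

\pf{Lemma \ref{l:grad}} Boundedness follows from the value of $L_p$. Let $\cA$ be the support of $\hP$, and let $\cA^c$ include the diagonal. Since $\Psi(\hG)$ vanishes on $\cA$, on $\Omega_p^1$ every symmetric $Y$ satisfies $\|Y_\cA\|^2\le C\langle Y_\cA,\cL Y_\cA\rangle$. Hence
\begin{equation}\label{e:adj}
\|Y\|\le C\bigl(\|Y_{\cA^c}\|+\|(\cL Y)_\cA\|\bigr).
\end{equation}
Put $T_v=\sqrt p\,(vv^T)_\off$, so that $F_v=\sqrt p\,\langle T_v,W\rangle$. By (\ref{e:adj}) there is a unique $Y_v\in\Sy$ with
\[
Y_v=-T_v/c\ \text{ on }\cA^c,\qquad\cL Y_v=T_v\ \text{ on }\cA .
\]
Partition $\Omega^1_p$ by the sign pattern of $\hP$. On each piece $W$ agrees with a smooth function of $X$, so the two have the same derivative almost everywhere on the piece. In this derivative, $d\hP$ is supported on $\cA$, and $d(\cL\hR)=(dS\,\hR+\hR\,dS)/2-\cL\,d\hP$ vanishes on $\cA$. Consequently
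\[
\langle T_v,dW\rangle=\langle\cL Y_v,d\hP\rangle+\langle Y_v,d(\cL\hR)\rangle=\tfrac12\langle B_v,dS\rangle,\qquad B_v=Y_v\hR+\hR Y_v .
\]
Write $\tX=XD$ with $D$ diagonal. Differentiating $S=\tX^T\tX$ gives, almost everywhere on $\Omega_p^1$,
\[
\sqrt{np}\,\nabla F_v=\tX\bigl(B_v-\diag(SB_v)\bigr)\sqrt nD .
\]
The matrices $\hR/K_p$, $S$, $\tX$ and $\sqrt nD$ are stable and have bounded operator norm on $\Omega^1_p$. By B3, it suffices to show that $\{Y_v\}$ is stable and spectrally tight.

Let $h(t)=(1_{|t|>\theta}-a)/(a(1-a))$. The matrix $h[\widehat Z]$ is stable by B2 and A4, because $h$ can be approximated in $L^2$ by Lipschitz functions. Define
\[
A^0_v=0,\qquad A_v^{k+1}=\sqrt p\,h[\widehat Z]\circ\bigl(T_v/c+\cJ_0A^k_v\bigr).
\]
First take $v=v_0=p^{-1/2}(1,\dots,1)^T$. We claim that $A^k_{v_0}\lto u_k$, where
\[
u_0=0,\qquad u_{k+1}=c^{-1}h[z]+h[z]\circ\cJ_0u_k ,
\]
and that $u_k\in\cP$ and $u_k\perp w$. Suppose this holds for $k$. By (\ref{e:J0}) and (\ref{e:map}), $\cJ_0u_k$ is a Gaussian variable independent of $z$. The function $h$ is even with $\E h[z]=0$, while $w$ is an odd function of $z$. Hence $u_{k+1}\in\cP$ and $u_{k+1}\perp w$, and A4 gives the convergence. Moreover $\E h[z]^2=1/(a(1-a))$, so $\|u_{k+1}-u_k\|^2=\chi^k\|u_1\|^2$.

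For other $v$, the sequence $(A^k_v,\cJ A^k_v)_k$ has the law of the sequence for $v_0$, conjugated by a diagonal matrix of signs. Consider a $1$-Lipschitz function of these matrices that is invariant under such conjugation, for example the distance to either of the balls that define tightness. If the matrices form stable families, then B1 shows that a bound in probability at $v_0$ holds uniformly over all $2^p$ vectors $v$, up to $o_P(1)$. We call this \emph{transfer}.

Suppose now that $\{A^k_v\}$ is stable. By transfer it is spectrally tight. The resolvent identity and (\ref{e:J}) give $\|\cJ A-\cJ'A\|\le c^{-1}\|S-S'\|\,\|A\|_\op$. So $\{\cJ A_v^k\}$ is stable and spectrally tight. By transfer $\{\cJ_0A^k_v\}$ is entrywise tight, and then $\{A_v^{k+1}\}$ is stable by B3. By induction these properties hold for every $k$.

Finally, $\cJ A^k_v$ nearly solves the equations for $Y_v$. Indeed $\cL\cJ=c(a-\cJ_0)$, and so
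\[
\cJ A_v^k+T_v/c=(1-a)(A^k_v-A^{k+1}_v)\ \text{ on the off-diagonal part of }\cA^c,
\]
\[
\cL\cJ A^k_v-T_v=ca\,(A_v^k-A_v^{k+1})\ \text{ on }\cA .
\]
By transfer, $\max_v\|A^{k+1}_v-A^k_v\|\le\chi^{k/2}\|u_1\|+o_P(1)$. Likewise $\max_v\|\diag\cJ A^k_v\|=o_P(1)$, because $\tau(\cJ u_k)=0$. Thus (\ref{e:adj}) gives $\max_v\|Y_v-\cJ A_v^k\|\le C\chi^{k/2}+o_P(1)$. Letting $k\to\infty$ and using B2 completes the proof. \hfill$\square$

\begin{lemma}\label{l:norm}
$\|W\|_\op\le2\sigma+o_P(K_p)$.
\end{lemma}

\pf{Lemma \ref{l:norm}} Fix $M\ge2$ and $\delta\in(0,1)$. Let $\mathcal V$ be the set of $v$ with $\|v\|_2\le1$ and $\|v\|_\infty\le M/\sqrt p$, and let $\mathcal N\subset\mathcal V$ be a $\delta$-net with at most $(3/\delta)^p$ points. We first bound $W$ on $\mathcal N$, by the interpolation of Chatterjee (2005) and Nourdin et al.\ (2014).

Let $X'$ be an independent copy of $X$. For $r\in[0,1]$ put $X^r=rX+\sqrt{1-r^2}X'$, and let $Q^r_{vv'}$ be the Euclidean inner product of $\nabla F_v(X^r)$ and $\nabla F_{v'}(X)$. By Lemma \ref{l:grad}, the numbers $nQ^r_{vv'}/K_p^2$, for $v,v'\in\{\pm p^{-1/2}\}^p$, form a bounded stable family of functions of $(X,X')$. By B1 they are uniformly close to their means. Since $W$ has zero diagonal, each $F_v$ with $v\in\mathcal V$ is $M^2$ times an average of such sign-vector forms: choose the signs independently, so that the random vector has mean $v/M$. By bilinearity and bounded convergence,
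\begin{equation}\label{e:stein}
\int_0^1\E\max_{v,v'\in\mathcal N}|Q^r_{vv'}-\E Q^r_{vv'}|\,dr=o(K_p^2/p).
\end{equation}

Let $G\in\Sy$ be independent of $(X,X')$, with independent $N(0,\sigma_p^2/p)$ entries above the diagonal. Then $\E\|G\|_\op\to2\sigma$, and the processes $v^TGv$ and $F_v$ have the same covariance. For $\beta>0$ set
\[
\Phi(t)=\beta^{-1}\E\log\sum_{v\in\mathcal N}\exp\bigl\{\beta(\sqrt t\,F_v+\sqrt{1-t}\,v^TGv)\bigr\},
\]
and let $\pi_v$ be the summands normalized to add up to one. For Lipschitz $F$ and $F'$ we have the Gaussian identity ${\rm Cov}(F,F')=\int_0^1\E[\nabla F(X^r)\cdot\nabla F'(X)]\,dr$. Applying it to $(F_v,\pi_v)$ and to $(F_v,F_{v'})$, and integrating by parts in $G$, we get
\[
\Phi'(t)=\frac\beta2\int_0^1\E\sum_{v,v'}(\pi_v1_{v=v'}-\pi_v\pi_{v'})(Q^r_{vv'}-\E Q^r_{vv'})\,dr .
\]
By (\ref{e:stein}),
\[
\E\max_{\mathcal N}F_v\le\E\|G\|_\op+\beta^{-1}p\log(3/\delta)+\beta\,o(K_p^2/p).
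\]
Optimizing over $\beta$ gives $2\sigma+o(K_p)$. The same argument applies to $-W$. These maxima are $L_p$-Lipschitz in $X$, so
\begin{equation}\label{e:flat}
\max_{v\in\mathcal N}|v^TWv|\le2\sigma+o_P(K_p).
\end{equation}

Next we show that an outlying eigenvector must be close to $\mathcal V$. Let $f(t)=(|t|-2\sigma)_+$. By equivariance, $\E f(W)$ is a multiple of $I$. The multiple tends to zero by A3 and bounded convergence, because $w$ is semicircular on $[-2\sigma,2\sigma]$. For a unit vector $u$, the function $u^Tf(W)u$ is $L_p$-Lipschitz in $X$. Take a $1/4$-net of the unit vectors on each set of $\lfloor p/M^2\rfloor$ coordinates. These nets have $\exp(CpM^{-2}\log M)$ points in total. By Gaussian concentration, w.h.p.
\begin{equation}\label{e:sparse}
u^Tf(W)u\le CK_pM^{-1}\sqrt{\log M}
\end{equation}
for all unit $u$ with at most $p/M^2$ nonzero entries, where $C$ does not depend on $M$.

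Fix $\eps>0$ and suppose that $\|W\|_\op\ge2\sigma+\eps K_p$. Let $y$ be a unit eigenvector attaining the norm, and let $u$ be its restriction to the coordinates with $|y_i|>M/\sqrt p$. Since $f(W)\succeq\eps K_p\,yy^T$, (\ref{e:sparse}) gives $\eps\|u\|_2^2\le CM^{-1}\sqrt{\log M}$. Choose $\delta$ with $8\delta\sigma+4\delta\eps<\eps/2$, and then $M$ so large that $\|u\|_2\le\delta$. Then $y$ is within $2\delta$ of some $v\in\mathcal N$, and
\[
|v^TWv|\ge(1-4\delta)\|W\|_\op\ge2\sigma+\eps K_p/2 .
\]
By (\ref{e:flat}), this has probability tending to zero. \hfill$\square$

\pf{Theorem \ref{t:one}} The function
\[
\lambda(c)=\frac{\kappa}{1-a}\cdot\frac{c\sqrt{\Var U}}{m}\cdot(1-\chi\zeta)^{-1/2}
\]
is continuous, and its last factor lies in $[1,\sqrt{3/2}]$. As $c\to\infty$, we have $c^2\Var U\to\gamma$ and $\kappa\to\infty$, so $\lambda(c)\to\infty$. As $c\to0$, $a$ tends to $1-(1-1/\gamma)_+^2>0$, so the first factor stays bounded. The second is at most $c/\sqrt m\le\sqrt{c(1+c)}$ by Jensen's inequality. Thus $\lambda(c)=\lambda$ has a solution, and the lemmas apply to any solution.

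The first statement follows from Lemma \ref{l:conv} and A4, because $\widehat\rho^{\,ij}\ne0$ exactly when $\sqrt p|\widehat Z_{ij}|>\theta$. In particular $\lambda$ determines $a$. As $a$ is strictly decreasing in $c$, the solution $c$ is unique.

The diagonal entries of $\Lambda$ have a common median and are $L_p$-Lipschitz on $\Omega_p^1$. By (\ref{e:iso}) they are w.h.p.\ all within $p^{1/4}L_p=o(K_p)$ of this median. Their average tends to $c(m^{-1}-1)$. So (\ref{e:exact}) gives
\[
\|\Xi-mW\|_\op=o_P(K_p).
\]
By (\ref{e:lyap}), $\hR=m^{-1}\cJ(I-\Xi)$. Lemma \ref{l:norm} therefore gives $\|\hR\|_\op\le(1+2b)/m+o_P(K_p)$. Since $K_p/2$ is a median of the left side, $K_p$ is bounded. Hence $\|\Xi\|_\op\le2b+o_P(1)$ and $\Xi\lto mw$. By A3 the spectral distribution of $\Xi$ tends to the semicircle law on $[-2b,2b]$, which also gives the matching lower bound on the norm. The last statement follows from A3 and (\ref{e:kktlim}), since $w$ is free from $e_1,e_2$ and hence from $s$. \hfill$\square$

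\pf{Theorem \ref{t:three}} Apply the order preserving map $m^{-1}\cJ$ to the inequalities $(1-2b-\eps)I\preceq I-\Xi\preceq(1+2b+\eps)I$. This gives the first claim, also along sequences $\lambda_p\to\lambda$.

For the second claim, it suffices by compactness to treat a small closed interval $\mathcal I$ around a given $\lambda$. The optimal pair for $\lambda'$ has a residual of norm at most $|\lambda-\lambda'|$ in the problem for $\lambda$. By Lemma \ref{l:conv}(a) and (\ref{e:open}), if $\mathcal I$ is small enough, then w.h.p.\ the conditions defining $\Omega^0_p$ hold for all $\lambda'\in\mathcal I$ with one constant. On this event $\Omega_p^2$, (\ref{e:lip}) holds throughout $\mathcal I$, and $\|\hR_{\lambda'}-\hR_{\lambda''}\|_F\le C\sqrt p\,|\lambda'-\lambda''|$.

The map $c\mapsto\lambda(c)$ is a continuous bijection, so $c$, $m$ and $b$ are continuous in $\lambda$. Theorem \ref{t:two}, the first claim along sequences, and the bound on $\|S\|_\op$ then give $\eps_0>0$ and $C$ such that, for large $p$,
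\[
\PP\bigl(\Omega_p^2\cap\{2\eps_0I\preceq\hR_{\lambda'}\preceq CI\}\bigr)\ge1/2\qquad\text{for every }\lambda'\in\mathcal I .
\]
Take a grid of mesh $1/p$ in $\mathcal I$. By (\ref{e:iso}), w.h.p.\ $X$ is within Frobenius distance $p^{1/4}$ of this set for every grid point. The two Lipschitz bounds then give $\hR_{\lambda'}\succeq(2\eps_0-Cp^{-1/4})I$ for all $\lambda'\in\mathcal I$. \hfill$\square$

\section*{Part III}

This part proves the scalar inequality. It does not use Parts I and II.

\pf{Theorem \ref{t:two}} Let $y=\sqrt{1-a}$. Since $U,U'\in(0,1]$,
\[
0\le H-UU'=\frac{UU'}{U+U'}\{(1-U)+(1-U')\}\le U(1-U)+U'(1-U').
\]
Taking expectations, the left inequality gives $m\le y$, and the right one gives $2\Var U\le a-(1-m)^2$. Hence $\Var U\le\{a-(1-y)^2\}/2=y(1-y)$. Together with $\chi<1$, this yields
\[
b^2\le\frac{\zeta}{(1-\zeta)\,y(1+y)} .
\]
The number $\zeta$ depends only on $a$, so it remains to show that
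\begin{equation}\label{e:zeta}
\zeta(a)<\zeta^*(a):=\frac{y+y^2}{4+y+y^2}\qquad\text{for }0<a<1 .
\end{equation}
Note that $\zeta^*$ is decreasing. Let $\phi$ be the standard normal density, and write
\[
Q(a)=\E\,\eta_\kappa(N)^2=(1+\kappa^2)a-2\kappa\phi(\kappa).
\]
From $da/d\kappa=-2\phi(\kappa)$ we get $Q'(a)=2-\kappa a/\phi(\kappa)$ and $Q''(a)=Q/(2\phi(\kappa)^2)$. Since $\E[|\eta_\kappa(N)|(N^2-1)]=2\phi(\kappa)$, the Cauchy--Schwarz inequality gives $Q\ge2\phi(\kappa)^2$. Thus $Q''\ge1$. The formula for $Q$ gives the following values, with $\zeta$ rounded up and $\zeta^*$ rounded down.

\begin{center}\small
\begin{tabular}{c|ccccccc}
\hline\hline
$a$&0.1&0.2&0.3&0.4&0.5&0.6&0.7\\\hline
$\kappa$&1.64485&1.28155&1.03643&0.84162&0.67449&0.52440&0.38532\\
$\zeta$&0.2364&0.2417&0.2332&0.2171&0.1952&0.1681&0.1357\\
$\zeta^*$&0.3160&0.2975&0.2775&0.2557&0.2318&0.2051&0.1748\\
\hline\hline
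\end{tabular}
\end{center}

\emph{The range $a\le0.1$.} Since $Q$ is convex and $Q(0)=0$, we have $\zeta\le Q(a)/a\le10\,Q(0.1)<0.313<\zeta^*(a)$.

\emph{The range $0.1\le a\le0.7$.} On each interval of the table, let $\zeta_0$ be the tabulated $\zeta^*$ at the right endpoint. Put $g(a)=Q(a)-a^2-\zeta_0a(1-a)=(\zeta-\zeta_0)a(1-a)$. The table shows that $g\le-0.0016$ at both endpoints. Since $g''\ge-1$, we get $g\le-0.0016+0.1^2/8<0$ on the whole interval.

\emph{The range $a\ge0.7$.} The identity $\eta_\kappa(N)-aN=(1-a)N-{\rm sign}(N)\min(|N|,\kappa)$ gives
\[
Q-a^2=\E\min(N^2,\kappa^2)-(1-a)^2\le\kappa^2\Bigl(a+\frac{1-a}3\Bigr)-(1-a)^2 .
\]
The ratio $\kappa/(1-a)$ decreases in $a$, so $\kappa^2\le1.65(1-a)^2$ in this range. Hence
\[
\zeta\le y^2(1.1-0.45/a)\le y^2(0.65-0.45y^2).
\]
Here $y+y^2<1$, so $\zeta^*>0.2(y+y^2)$. Therefore $\zeta^*-\zeta>y\{0.2-0.45(y-y^3)\}$, which is positive because $y-y^3<0.39$. This proves (\ref{e:zeta}) and the theorem. \hfill$\square$

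\end{document}
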